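\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Achievability Proof for Adaptive Two-Way Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the adaptive joint source-channel coding (JSCC) theorem of Weng, Alajaji, and Linder. The theorem is a sufficient condition for the rate-one lossy exchange of correlated memoryless sources over a discrete memoryless two-way channel (DM-TWC) with finite alphabets. Each terminal draws one auxiliary word for its whole source sequence by exponential sampling, adapts its inputs with a fixed lag, and decodes once. The system variables then follow the target distribution exactly, and the analysis comes down to one elementary integral and Chebyshev's inequality. Typical sets, codebook rates, and block-by-block error events are not needed. The hypotheses are those of the original theorem, and the resulting codes are deterministic and use the channel exactly once per source symbol.
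\end{abstract}

\section{Introduction}
In the two-way channel of Shannon \cite{shannon}, two terminals transmit at the same time, and each may choose its next input in light of what it has received. Weng, Alajaji, and Linder \cite{wal} (see also \cite{walisit}) used this freedom for the lossy exchange of correlated sources. Their main result \cite[Theorem~1]{wal} states that a distortion pair is achievable if a certain stationary Markov chain attains it and satisfies two mutual information inequalities. The purpose of this paper is to prove that result by a simpler argument. We begin with the work on which the theorem and the new proof rest.

\subsection{Literature Review}
Han \cite{han} enlarged Shannon's inner bound for DM-TWCs by a block Markov scheme driven by a stationary process, and Kramer \cite[Section~4.3.2]{kramer} generalized that scheme by treating it as a concatenated code. The construction in \cite{wal} joins Han's mechanism to the hybrid coding of Minero, Lim, and Kim \cite{mlk}, in which one codeword serves for both compression and transmission. The selected index then depends on the codebook, and a special estimate \cite[Lemma~1]{mlk} is used to control this dependence.

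A separate line of work avoids typicality. Building on the Poisson functional representation of Li and El Gamal \cite{lielgamal}, Li and Anantharam \cite{lianantharam} showed that a single matching lemma can replace both the covering and the packing lemma. On a finite set, the matching probability has a short exact evaluation, given by Moulton and Jiang \cite{moulton} and by Angel and Spinka \cite{angel}.

\subsection{Notation and Problem Setup}
All source, channel, reconstruction, and auxiliary alphabets are finite. The terminals are labeled $j$ and $j'$, where $\{j,j'\}=\{1,2\}$. We write $A^K=(A_1,\dots,A_K)$ and $a^+=\max\{a,0\}$.

Terminal $j$ holds $S_j^K$, and the pairs $(S_{1,k},S_{2,k})$ are independent and identically distributed (i.i.d.) with law $P_{S_1,S_2}$. At time $k$, it sends $X_{j,k}$ and receives $Y_{j,k}$ over a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$. Terminal $j'$ produces an estimate $\hat S_j^K$, whose distortion is $d_j(S_j^K,\hat S_j^K)=K^{-1}\sum_{k=1}^K d_j(S_{j,k},\hat S_{j,k})$ for a given $d_j:\mathcal S_j\times\hat{\mathcal S}_j\to[0,\infty)$. The largest value taken by $d_1$ or $d_2$ is denoted by $d_{\max}$.

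\subsection{Related Work and Our Approach}
The only earlier proof of the theorem that we know is the one by Weng, Alajaji, and Linder. It sends $B$ source blocks in $B+1$ channel blocks, with new codebooks for each source block, and carries joint typicality from one block to the next. General coding theorems for acyclic networks are available in typicality form \cite{leechung} and in Poisson matching form \cite{liuli}. As noted in \cite{wal}, the first of these yields the non-adaptive special case. To fit block-wise adaptation into such a framework, one must first unfold the network over the blocks.

Our starting point is that the encoders in \cite{wal} react to channel outputs but never to decoded information. Each terminal can therefore choose all $K$ of its auxiliary symbols before transmission begins, and a single matching step can recover them after it ends. Between these two steps the terminals simply run the Markov chain. They do so with lag $\lfloor\sqrt K\rfloor$, which interleaves that many independent copies of the chain and gives a law of large numbers without any ergodicity assumption.

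Several ingredients are borrowed. The symbol-wise recursion is that of \cite{han,wal}, read in time order. Decoding once at the end of a long transmission is familiar from \cite{kramer} and from noisy network coding \cite{nnc}. Our Lemma~\ref{lem:race} and Claim~2 are finite-alphabet forms of \cite[Lemmas~1 and~2]{lianantharam}, and we prove the lemma by the calculation in \cite{moulton,angel}. What we add is the reduction of the adaptive theorem to one matching step per direction.

\subsection{Summary of Contributions}
\noindent$\bullet$ \textbf{A Short Proof}: we prove \cite[Theorem~1]{wal} under its original hypotheses, from one lemma and two claims that are all proved here. No coding theorem is invoked.

\noindent$\bullet$ \textbf{Two By-Products}: under the same hypotheses, a single sequence of deterministic codes of rate exactly one meets both distortion constraints in the limit. The proof also applies unchanged to stationary chains in which the terminals keep other finite summaries of their past.

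Section~\ref{sec:prelim} contains the definitions and the sampling lemma, and Section~\ref{sec:main} states the theorem. A discussion and conclusions follow in Sections~\ref{sec:disc} and~\ref{sec:concl}. The theorem is proved in Appendix~\ref{app:proof} and the two claims in Appendix~\ref{app:claims}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions}
\begin{definition}
An $(N,K)$ code is a collection of deterministic maps that produce the inputs $X_{j,k}=f_{j,k}(S_j^K,Y_j^{k-1})$, $1\le k\le N$, and the estimates $\hat S_{j'}^K=g_j(S_j^K,Y_j^N)$, for $j=1,2$.
\end{definition}

\begin{definition}
We call $(D_1,D_2)$ achievable at rate one if some sequence of $(N,K)$ codes, indexed by $K$, has $K/N\to1$ and $\limsup_{K\to\infty}\E[d_j(S_j^K,\hat S_j^K)]\le D_j$ for $j=1,2$.
\end{definition}

\subsection{Exponential Sampling}
Attach to the elements $u$ of a finite set independent exponential random variables $T(u)$ of mean one. For a nonnegative, nonzero function $w$ on this set, let
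\begin{equation}\label{eq:psi}
\psi(w)=\arg\max_u \frac{w(u)}{T(u)}.
\end{equation}
Ties for the maximum have probability zero and are broken by a fixed order.

\begin{lemma}[\cite{lianantharam,moulton,angel}]\label{lem:race}
If $p$ and $q$ are probability distributions on the set and $p(u)>0$, then
\[
\Pr(\psi(p)=u)=p(u)\qquad\text{and}\qquad \Pr(\psi(p)=\psi(q)=u)\ge \frac{p(u)q(u)}{p(u)+q(u)}.
\]
\end{lemma}
\begin{IEEEproof}
If $w(u)=1$, then, up to ties, $\psi(w)=u$ means that $T(a)>w(a)T(u)$ for all $a\ne u$. Hence
\[
\Pr(\psi(w)=u)=\int_0^\infty e^{-t}\prod_{a\ne u}e^{-w(a)t}\,dt=\frac{1}{\sum_a w(a)}.
\]
The choice $w=p/p(u)$ gives the equality. For the inequality we may assume $q(u)>0$. Up to ties, the event in question is $\{\psi(w)=u\}$ for the pointwise maximum $w=\max\{p/p(u),\,q/q(u)\}$, and $\sum_a w(a)\le 1/p(u)+1/q(u)$.
\end{IEEEproof}

\section{Forward JSCC Theorem}\label{sec:main}
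This section recalls the setting of \cite[Section~III]{wal} in condensed notation and states the theorem.

\subsection{Two-Way Coded Channel}
Let $U_j\in\mathcal U_j$ be an auxiliary variable. The \emph{memory} and the \emph{view} of terminal $j$ are
\[
M_j=(\tilde S_j,\tilde U_j,\tilde W_j)\in\mathcal S_j\times\mathcal U_j\times(\mathcal X_j\times\mathcal Y_j),
\qquad V_j=(S_j,U_j,M_j,X_j,Y_j).
\]
A \emph{configuration} consists of distributions $P_{U_1|S_1}$, $P_{U_2|S_2}$, and $P_{M_1,M_2}$, input maps $F_j(S_j,U_j,M_j)\in\mathcal X_j$, and reconstruction maps $G_{j'}(\tilde U_j,V_{j'})\in\hat{\mathcal S}_j$.\footnote{In \cite{wal}, $X_{j'}$ is not listed among the arguments of $G_{j'}$. This makes no difference, since it is a function of the others.} It gives the state $Z=(V_1,V_2)$ the law
\begin{equation}\label{eq:PZ}
P_Z=P_{S_1,S_2}P_{U_1|S_1}P_{U_2|S_2}P_{M_1,M_2}\Bigg(\prod_{j=1}^2\mathbf 1\{X_j=F_j(S_j,U_j,M_j)\}\Bigg)P_{Y_1,Y_2|X_1,X_2}.
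\end{equation}

\subsection{Stationary Markov Chain under Distortion Constraints}\label{sec:chain}
A configuration also defines a Markov chain on the states. In one step, the current $(S_j,U_j,(X_j,Y_j))$ becomes the new $M_j$ for $j=1,2$. Given the new memories, the other variables are drawn afresh from the remaining factors of \eqref{eq:PZ}. The set $\Pi_Z(D_1,D_2)$ consists of the configurations for which $P_Z$ is a stationary distribution of this chain and
\begin{equation}\label{eq:dist}
\E\big[d_j\big(\tilde S_j,G_{j'}(\tilde U_j,V_{j'})\big)\big]\le D_j,\qquad j=1,2.
\end{equation}
Stationarity implies in particular that $(\tilde S_j,\tilde U_j)$ has the same law as $(S_j,U_j)$.

\subsection{Main Result: JSCC Achievability}
\begin{theorem}[{Adaptive JSCC \cite[Theorem~1]{wal}}]\label{thm:main}
Consider i.i.d.\ source pairs and a DM-TWC, with all alphabets finite. Suppose that some configuration in $\Pi_Z(D_1,D_2)$ satisfies
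\begin{subequations}\label{eq:cond}
\begin{align}
I(\tilde S_1;\tilde U_1)&<I(\tilde U_1;S_2,U_2,\tilde S_2,\tilde U_2,\tilde W_2,X_2,Y_2),\\
I(\tilde S_2;\tilde U_2)&<I(\tilde U_2;S_1,U_1,\tilde S_1,\tilde U_1,\tilde W_1,X_1,Y_1).
\end{align}
\end{subequations}
Then $(D_1,D_2)$ is achievable at rate one. Moreover, the codes can be chosen with $N=K$.
\end{theorem}

The idea of the proof is easiest to see when \eqref{eq:cond} is written in the equivalent form
\begin{equation}\label{eq:ent}
H(\tilde U_j|V_{j'})<H(\tilde U_j|\tilde S_j),\qquad j=1,2.
\end{equation}
The sender applies \eqref{eq:psi} to a distribution on auxiliary words computed from its source. The receiver applies \eqref{eq:psi}, with the same exponential variables, to a distribution computed from its views. By \eqref{eq:ent}, the receiver's distribution is very likely to give the transmitted word exponentially more mass than the sender's did. Lemma~\ref{lem:race} then shows that the receiver selects that word too.

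\section{Discussion}\label{sec:disc}
\subsection{Comparison with the Block Markov Proof}
The proof in \cite{wal} has $2B$ codebooks and $2B$ decoding steps, and it takes limits in the block length, in $B$, and in the typicality parameters. It passes through seven claims and relies on the covering lemma, the conditional typicality lemma, the typical average lemma, and \cite[Lemma~1]{mlk}. Using the matching lemma in every block would dispose of typicality but would keep the $2B$ codebooks and decoding steps. The proof below has one table of exponential variables and one decoding step per direction, and its only limit is $K\to\infty$.

Two observations make this possible. First, the receiver does not need the true posterior of the auxiliary word, which feedback makes complicated. Lemma~\ref{lem:race} accepts any distribution $q$, and a product of single-letter posteriors gives \eqref{eq:ent} directly. Second, the lag supplies all the averaging that is needed. A stationary configuration can fail to be ergodic, for instance when $F_j$ copies part of the previous input, so averages along one run need not approach their means under $P_Z$. Averages over many interleaved runs do.

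\subsection{Adaptive Coding with More Past Information}
The proof uses only two properties of $\tilde W_j$: it has a finite alphabet, and its next value is a function of the current view $V_j$. Theorem~\ref{thm:main} therefore holds for any such update rule in place of $(X_j,Y_j)$, provided that $P_Z$ is stationary for the corresponding chain. One only has to put that rule into \eqref{eq:recursion}. This covers a window of several past inputs and outputs, as well as a recursively updated finite summary of them. Encoders of both kinds are suggested in \cite[Section~VI-B]{wal}.

\section{Conclusions}\label{sec:concl}
For finite alphabets, the adaptive achievability theorem of \cite{wal} follows from one matching step in each direction and a variance bound for interleaved Markov chains. The argument depends on the fact that no terminal decodes before the transmission ends. As it stands, it does not cover interactive schemes in which decoded descriptions shape later inputs.

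\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Fix a configuration as in the theorem. Let $N=K\ge2$ and $n=\lfloor\sqrt K\rfloor$, so that $n\to\infty$ and $n/K\to0$ as $K\to\infty$. Represent the channel as $(Y_{1,k},Y_{2,k})=\chi(X_{1,k},X_{2,k},\xi_k)$, where $\chi$ is a fixed function and the noise variables $\xi_k$ are i.i.d.\ and independent of the sources. Conditional distributions given values of probability zero are fixed arbitrarily.\smallskip

\noindent\underline{\emph{Codebook Generation}}: For $j=1,2$, draw a table $T_j=(T_j(u):u\in\mathcal U_j^K)$ of exponential variables of mean one, and let $\psi_j$ be the associated rule \eqref{eq:psi}. Draw initial memories $(M_{1,k},M_{2,k})\sim P_{M_1,M_2}$ for $1\le k\le n$. All these draws are independent of one another, of the sources, and of the noise. Together they form the codebook $\mathcal C$, which both terminals know.\smallskip

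\noindent\underline{\emph{Encoding}}: Terminal $j$ selects $U_j^K=\psi_j(p_j)$, where
\[
p_j(u)=\prod_{k=1}^K P_{U_j|S_j}(u_k|S_{j,k}),\qquad u\in\mathcal U_j^K.
\]
At time $k=1,\dots,K$, it sends $X_{j,k}$, receives $Y_{j,k}$, and stores a memory for use $n$ steps later:
\begin{equation}\label{eq:recursion}
X_{j,k}=F_j(S_{j,k},U_{j,k},M_{j,k}),\qquad M_{j,k+n}=\big(S_{j,k},U_{j,k},(X_{j,k},Y_{j,k})\big).
\end{equation}
Thus $X_{j,k}$ depends only on $\mathcal C$, $S_j^K$, and $Y_j^{k-1}$. Write $V_{j,k}=(S_{j,k},U_{j,k},M_{j,k},X_{j,k},Y_{j,k})$ and $Z_k=(V_{1,k},V_{2,k})$. For $k>n$, the $(\tilde S_j,\tilde U_j)$ component of $Z_k$ is $(S_{j,k-n},U_{j,k-n})$.\smallskip

\noindent\underline{\emph{Decoding}}: From its own views, terminal $j'$ forms the probability distribution
\[
q_j(u)=|\mathcal U_j|^{-n}\prod_{k=n+1}^K P_{\tilde U_j|V_{j'}}(u_{k-n}|V_{j',k}),\qquad u\in\mathcal U_j^K,
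\]
and computes $\hat U_j^K=\psi_j(q_j)$. It outputs $\hat S_{j,k-n}=G_{j'}(\hat U_{j,k-n},V_{j',k})$ for $n<k\le K$, and a fixed letter in the last $n$ positions.\smallskip

\noindent\underline{\emph{Performance Analysis}}: Probabilities are taken over the sources, the noise, and $\mathcal C$. Let $\Lambda_j=q_j(U_j^K)/p_j(U_j^K)$. We use two claims, which are proved in Appendix~\ref{app:claims}.\smallskip

\noindent\emph{Claim 1}: Every $Z_k$ has law $P_Z$. For every real function $\phi$ on the support of $P_Z$,
\[
\frac1K\sum_{k=n+1}^K\phi(Z_k)\to\E[\phi(Z)]\quad\text{in probability as }K\to\infty.
\]

\noindent\emph{Claim 2}: $\Pr(\hat U_j^K=U_j^K)\ge\E[\Lambda_j/(1+\Lambda_j)]$ for $j=1,2$.\smallskip

We first show that decoding succeeds. Since $(\tilde S_j,\tilde U_j)$ and $(S_j,U_j)$ have the same law, the function
\[
\ell_j(Z)=\log\frac{P_{\tilde U_j|V_{j'}}(\tilde U_j|V_{j'})}{P_{U_j|S_j}(\tilde U_j|\tilde S_j)}
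\]
is finite on the support of $P_Z$. Its mean is $H(\tilde U_j|\tilde S_j)-H(\tilde U_j|V_{j'})$, which is positive by \eqref{eq:ent}. The last $n$ factors of $p_j$ are at most one, so
\[
\frac1K\log\Lambda_j\ge\frac1K\sum_{k=n+1}^K\ell_j(Z_k)-\frac nK\log|\mathcal U_j|.
\]
By Claim~1, $\Lambda_j\to\infty$ in probability. Claim~2 and bounded convergence now give $\Pr(\hat U_j^K=U_j^K)\to1$.

Next, let $\delta_j(Z)=d_j(\tilde S_j,G_{j'}(\tilde U_j,V_{j'}))$. When $\hat U_j^K=U_j^K$, we have
\[
d_j(S_j^K,\hat S_j^K)\le\frac1K\sum_{k=n+1}^K\delta_j(Z_k)+\frac nK\,d_{\max}.
\]
By Claim~1 and \eqref{eq:dist}, the right side converges in probability to a constant that is at most $D_j$. Hence the total excess distortion
\[
\Delta_K=\sum_{j=1}^2\big(d_j(S_j^K,\hat S_j^K)-D_j\big)^+
\]
tends to zero in probability. It is bounded by $2d_{\max}$, so $\E[\Delta_K]\to0$.

Finally, for each $K$ choose a value $c$ of the codebook with $\E[\Delta_K|\mathcal C=c]\le\E[\Delta_K]$. Since $\mathcal C$ is independent of the sources and the noise, fixing it at $c$ gives a deterministic $(K,K)$ code whose expected distortion is at most $D_j+\E[\Delta_K]$ for both $j=1$ and $j=2$.\hfill\IEEEQED

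\section{Auxiliary Results for the Proof of Theorem~\ref{thm:main}}\label{app:claims}
\begin{IEEEproof}[Proof of Claim 1]
The tables $T_1$ and $T_2$ are independent of each other and of the sources. By Lemma~\ref{lem:race}, the conditional law of $(U_1^K,U_2^K)$ given the sources is therefore $p_1\times p_2$. It follows that the quadruples $A_k=(S_{1,k},S_{2,k},U_{1,k},U_{2,k})$ are i.i.d.\ with law $P_{S_1,S_2}P_{U_1|S_1}P_{U_2|S_2}$. They are also independent of the noise and the initial memories.

For $1\le r\le n$, the recursion \eqref{eq:recursion} computes the subsequence $Z_r,Z_{r+n},Z_{r+2n},\dots$ from $(M_{1,r},M_{2,r})$ and the pairs $(A_k,\xi_k)$ with $k\equiv r\pmod n$. These $n$ subsequences are thus independent, and each is a run of the chain of Section~\ref{sec:chain} started from $P_Z$. By stationarity, $Z_k\sim P_Z$ for all $k$.

The average in the claim therefore has mean $(1-n/K)\E[\phi(Z)]$. The covariance of $\phi(Z_k)$ and $\phi(Z_l)$ is at most $\operatorname{Var}\phi(Z)$, and it vanishes unless $k\equiv l\pmod n$. Each residue class has at most $K/n$ members in $\{n+1,\dots,K\}$, so the variance of the average is at most
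\[
\frac1{K^2}\cdot K\cdot\frac Kn\operatorname{Var}\phi(Z)=\frac{\operatorname{Var}\phi(Z)}{n}\to0.
\]
Chebyshev's inequality finishes the proof.
\end{IEEEproof}\medskip

\begin{IEEEproof}[Proof of Claim 2]
Condition on the collection $\mathcal R$ of all the underlying randomness except $T_j$, namely the sources, the noise, the initial memories, and $T_{j'}$. This fixes $p_j$ and $U_{j'}^K$ and does not change the law of $T_j$.

The table $T_j$ enters the recursion \eqref{eq:recursion} only through the word $U_j^K$. For each $u\in\mathcal U_j^K$, run the recursion at both terminals with $u$ in place of $U_j^K$, and let $q^u$ be the distribution that terminal $j'$ then forms. Each $q^u$ is determined by $\mathcal R$, and $q_j=q^u$ on the event $\{U_j^K=u\}$. Applying Lemma~\ref{lem:race} to the pairs $(p_j,q^u)$, with sums over the words $u$ such that $p_j(u)>0$, we obtain
\begin{align*}
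\Pr(\hat U_j^K=U_j^K\mid\mathcal R)&=\sum_u\Pr\big(\psi_j(p_j)=\psi_j(q^u)=u\mid\mathcal R\big)\\
&\ge\sum_u p_j(u)\,\frac{q^u(u)}{p_j(u)+q^u(u)}
=\E\bigg[\frac{\Lambda_j}{1+\Lambda_j}\,\bigg|\,\mathcal R\bigg].
\end{align*}
The last equality holds because $U_j^K$ has conditional law $p_j$. Averaging over $\mathcal R$ gives the claim.
\end{IEEEproof}

\end{document}
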